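# An exact integral test and a law of the iterated logarithm for the $k_T$-occupation time density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k_T$-occupation time density estimator under the Castellana–Leadbetter condition. For every strong mixing rate, including no mixing at all, we give an integral test for its almost sure rate at a given point. If the density is positive and differentiable there and $k_T=\sqrt T$, the rate is $(\ln T)^{1/2+\varepsilon}/\sqrt T$ when $\alpha(u)=O(1/u)$, and $(\ln T)^{3/2+\varepsilon}/\sqrt T$ without mixing. For $k_T=T^\gamma$, $0\le\gamma<1/2$, the test is also necessary over the class of processes with the given mixing rate. For strictly stationary processes with integrable mixing coefficients and $k_T=O(\sqrt{T\ln\ln T})$, we prove the law of the iterated logarithm at almost every point where the density is positive and differentiable. No further moment condition is needed.

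**Résumé.** Sous la condition de Castellana–Leadbetter, nous donnons un test intégral pour la vitesse presque sûre de l'estimateur du $k_T$-temps d'occupation. Ce test est exact lorsque $k_T=T^\gamma$, $0\le\gamma<1/2$. Dans le cas strictement stationnaire à coefficients de mélange intégrables, nous obtenons, au biais près, une loi du logarithme itéré en presque tout point où la densité est strictement positive.

## Version française abrégée

À toute vitesse de mélange nous associons une fonction $\Lambda$, définie par (1). Sous la condition de Castellana–Leadbetter et pour des fonctions $k_T$ et $b$ régulières, l'erreur en un point où la densité est continue et strictement positive vaut presque sûrement $o(b(T)/T)$, au biais près, dès que $\int^\infty\Lambda(b(T))^2b(T)^{-2}\,dT<\infty$ (Théorème 2.1). Si l'intégrale diverge et si $k_T=T^\gamma$, $0\le\gamma<1/2$, un processus stationnaire borné met cette conclusion en défaut (Théorème 2.2). Le Théorème 2.3 donne la loi du logarithme itéré, et le Théorème 2.4 traite le cas dit optimal.

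## 1. Introduction

The nearest neighbor density estimator is due to Loftsgaarden and Quesenberry [15]. For dependent samples, see Tran [17] and, on the neighbor radii, Gao, Hou and Lin [7]. In continuous time, Castellana and Leadbetter [5] gave a condition under which a density can be estimated at the parametric rate. Under this condition and geometric mixing, Bosq [1] obtained almost sure rates for kernel estimators that are parametric up to logarithms. Bosq and Davydov [2] studied the local time estimator, including its law of the iterated logarithm (LIL) under mixing and moment conditions on the local time.

Labrador [11] introduced the continuous time nearest neighbor estimator, called the $k_T$-occupation time estimator. His main theorem concerns bounded, geometrically mixing processes satisfying the Castellana–Leadbetter condition, with a density that is positive and $C^1$ near the point. For $k_T=\sqrt T\ln T$, it gives the almost sure rate $\ln T/\sqrt T$ along sequences of times whose gaps are bounded below. Under a weaker condition on the joint densities and $\alpha(u)=O(u^{-\beta})$, $\beta>5$, he obtains the rate $(\ln T/T)^{1/3}$. This work is continued in [12,13], and [14] treats functional data.

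In this Note we determine how the rate under the Castellana–Leadbetter condition depends on the mixing coefficients. Theorem 2.1 is an integral test that holds for every mixing rate, without boundedness or stationarity, as $T\to\infty$ through the reals. Theorem 2.2 shows that the test is exact for $k_T=T^\gamma$, $0\le\gamma<1/2$. Its counterexample is built around one point. Theorem 2.3 shows that such points are exceptional for strictly stationary processes with $\int\alpha<\infty$: up to the bias, the LIL holds at almost every point of positive density.

The difficulty is that the Castellana–Leadbetter condition gives only two moments for the local time. Rio's LIL [16] requires more unless the process is finitely dependent, and his condition is essentially optimal for general sequences [6]. We use the positivity of occupation times in place of the missing moments. To our knowledge, Theorems 2.1–2.3 and Proposition 3.4 are new.

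### 1.1. Notations and assumptions

Let $(X_t)$ be a measurable real process whose variables have a common law $\mu$ with density $f$. For $s\ne t$, the pair $(X_s,X_t)$ is assumed to have a density, and $g_{s,t}=f_{(X_s,X_t)}-f\otimes f$. Let $\alpha(u)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $t$, $A\in\sigma(X_s,s\le t)$ and $B\in\sigma(X_s,s\ge t+u)$. Put $I_{x,r}=[x-r,x+r]$ and
$$\nu_{s,t}(J)=\int_s^t\mathbf 1_J(X_u)\,du,\qquad \bar\nu_{s,t}=\nu_{s,t}-(t-s)\mu,\qquad \nu_T=\nu_{0,T},\qquad\bar\nu_T=\bar\nu_{0,T}.$$
The bias is measured by $\Delta_x(r)=\sup_{0<s\le r}|\mu(I_{x,s})/(2s)-f(x)|$, which is $o(r)$ if $f$ is differentiable at $x$. We write $\varphi(T)=\sqrt{2T\ln\ln(T\vee16)}$. The letters $c,C$ denote positive constants.

A *mixing rate* is a nonincreasing function $a:(0,\infty)\to[0,1]$. The choice $a\equiv1$ imposes no mixing. For $z>0$, set
$$\theta(z)=\inf\{\theta\ge e:\ z\,a(\theta z)\le\theta\},\qquad\Lambda(z)=\ln\theta(z).\tag{1}$$
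The function $Q(z)=z\theta(z)=\inf\{Q\ge ez:z^2a(Q)\le Q\}$ satisfies $Q(z)\le Q(cz)\le c^2Q(z)$ for $c\ge1$. Hence
$$1\le\Lambda(z)\le\max(1,\ln z),\qquad|\Lambda(cz)-\Lambda(z)|\le|\ln c|\quad(c>0).\tag{2}$$

We use the following assumptions.

**H₁** (local Castellana–Leadbetter condition). There are a bounded open interval $U$, a constant $F\ge1$ and a function $G$ with $v:=2\int_0^\infty G<\infty$, such that $f\le F$ on $U$ and $|g_{s,t}|\le G(|t-s|)$ on $U^2$.

**H₂.** For large $T$, $k_T>0$ is nondecreasing and $k_T/T$ decreases to $0$.

**H₃.** For large $T$, $b(T)>0$, $b(T)/\sqrt T$ is nondecreasing and $b(T)/T$ is nonincreasing.

### 1.2. Definition and existence of the estimator

For $0<k<T$, let
$$\delta_{T,k}=\inf\{r\ge0:\nu_T(I_{x,r})\ge k\},\qquad f_{T,k}(x)=\frac{k}{2T\delta_{T,k}},\qquad f_T=f_{T,k_T}.$$
Under H₁, every interval $J\subset U$ satisfies
$$E\,\bar\nu_{s,t}(J)^2\le v(t-s)|J|^2.\tag{3}$$
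Consider the averages of $\nu_T$ over the successive dyadic partitions of $U$. Their squared $L^2(U)$ norms increase, and have bounded expectations by (3). By martingale convergence, $\nu_T$ has almost surely a square integrable density $\ell_T$ on $U$, the local time (see also [8]). Therefore $\delta_{T,k}>0$ for $x\in U$, and
$$f_{T,k}(x)=\frac{\nu_T(I_{x,\delta_{T,k}})}{2T\delta_{T,k}}\qquad\text{whenever }I_{x,\delta_{T,k}}\subset U.\tag{4}$$

## 2. Results

**Theorem 2.1.** *Assume H₁–H₃ and $\alpha\le a$. Let $x\in U$ satisfy $f(x)>0$ and $\Delta_x(r)\to0$ as $r\to0$. If*
$$\int^\infty\frac{\Lambda(b(T))^2}{b(T)^2}\,dT<\infty,\tag{5}$$
*then almost surely, as $T\to\infty$,*
$$|f_T(x)-f(x)|\le\Delta_x\Big(\frac{k_T}{Tf(x)}\Big)+o\Big(\frac{b(T)}T\Big).$$
*In particular, the error is $o(b(T)/T)$ if $f$ is differentiable at $x$ and $k_T=O(b(T))$.*

**Theorem 2.2.** *Let $a$ be a mixing rate, let $b$ satisfy H₃, and let $k_T=T^\gamma$ with $0\le\gamma<1/2$. Suppose that the integral (5) diverges. Then there is a strictly stationary process with continuous paths and uniform marginal law on $[-1,1]$, such that $\int_0^\infty\|g_{0,u}\|_\infty du<\infty$, $\alpha(u)\le a(u)$ for $u>6$, and*
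$$P\Big(\limsup_{n\to\infty,\ n\in\mathbb N}\frac{n\,(f_n(0)-f(0))}{b(n)}=\infty\Big)>0.$$

**Remark 1.** The test does not involve the values of $a$ on $(0,6]$. For $b(T)=\sqrt T(\ln T)^{p}(\ln\ln T)^{1/2+\varepsilon}$, with $p$ as in the table, it holds for $\varepsilon>0$ and fails for $\varepsilon=0$.

| $a(u)$ for large $u$ | order of $\Lambda(z)$ | $p$ |
|---|---|---|
| $O(1/u)$, including $0$ | $1$ | $1/2$ |
| $u^{-1}\exp((\ln u)^s)$, $0<s<1$ | $(\ln z)^s$ | $s+1/2$ |
| $u^{-\beta}$, $0\le\beta<1$ | $\ln z$ | $3/2$ |

Thus $k_T=\sqrt T$ essentially replaces the factor $\ln T$ of [11] by its square root, with $\alpha(u)=O(1/u)$ in place of geometric mixing. For the choice $k_T=\sqrt T\ln T$ of [11], the error is $o(\ln T/\sqrt T)$ already in the second row, provided $s<1/2$. We do not claim that the test is necessary when $k_T\ge\sqrt T$.

**Theorem 2.3.** *Assume H₁, strict stationarity and $\int_0^\infty\alpha(u)\,du<\infty$. For Lebesgue-almost every $x\in U$ with $f(x)>0$, the limit $\sigma^2(x)=\lim_n n^{-1}\operatorname{Var}\ell_n(x)$ exists and the following holds almost surely. For every positive function $k_T=o(T)$,*
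$$\sup_{0<k\le k_T}\Big|f_{T,k}(x)-\frac{\ell_{\lfloor T\rfloor}(x)}{\lfloor T\rfloor}\Big|\le\Delta_x\Big(\frac{k_T}{Tf(x)}\Big)+o\Big(\frac{\varphi(T)}T\Big).\tag{6}$$
*If moreover $f$ is differentiable at $x$, then for every positive, possibly data-dependent, $k_T=O(\varphi(T))$,*
$$\limsup_{T\to\infty}\ \pm\sqrt{\frac{T}{2\ln\ln T}}\,\big(f_T(x)-f(x)\big)=\sigma(x).\tag{7}$$

**Remark 2.** No lower bound on $k_T$ is required, and $k_T$ may even tend to $0$. Theorem 2.2 with $b=\varphi$ shows that "almost every" cannot be replaced by "every", even for finitely dependent processes.

One of our lemmas also improves the second theorem of [11], by a standard argument.

**Theorem 2.4.** *Suppose that $g_{s,t}$ depends only on $|t-s|$. Suppose that $\|g_{s,t}\|_\infty$ is bounded for $(s,t)$ outside a Borel set $\Gamma$ with $|\Gamma\cap[0,T]^2|=O(T)$, and that $\int_0^\infty u\alpha(u)\,du<\infty$. Let $f(x)>0$ and $f(y)-f(x)=O(|y-x|)$ near $x$. Put $h_j=(2^{-j}\ln j)^{1/3}$ and $k_T=Th_j$ for $2^j\le T<2^{j+1}$. Then almost surely*
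$$f_T(x)-f(x)=O\big((\ln\ln T/T)^{1/3}\big).$$

This allows $\beta>2$ in place of $\beta>5$, and gives $\ln\ln T$ in place of $\ln T$.

## 3. Proofs

Throughout, $T_j=2^j$ and $b_j=b(T_j)$. By (2) and H₃, condition (5) is equivalent to $\sum_jT_j\Lambda(b_j)^2/b_j^2<\infty$.

### 3.1. Proof of Theorem 2.1

For an interval $I\subset U$ and a signed measure $m$, put $\|m\|_I=|m|(I)/|I|$. The next lemma combines Rademacher–Menshov chaining inside blocks with Ottaviani's argument between blocks. For the latter under strong mixing, see Bücher [4, Lemma 3].

**Lemma 3.1.** *Assume H₁ and $\alpha\le a$. There is $K=K(v,F)$ such that, for all intervals $I\subset U$ and all $T,z>0$,*
$$P\Big(\sup_{t\le T}\|\bar\nu_t\|_I>z\Big)\le K\,\frac{T\Lambda(z)^2}{z^2}.$$

*Proof.* We drop the index $I$. The norm $\|m\|$ is the increasing limit of $|I|^{-1}\sum_J|m(J)|$ over the dyadic partitions of $I$. So (3) and Minkowski's inequality give $E\|\bar\nu_{s,t}\|^2\le v(t-s)$. Positivity of $\nu$ gives
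$$\|\bar\nu_{s,t}\|\le\|\bar\nu_{s,t'}\|+2F(t'-s)\qquad(s\le t\le t').\tag{8}$$

We may assume $vT/z^2\le1/2$. Let $Q=2z\theta(z)$, so that $a(Q)/Q\le z^{-2}$. Cut $[0,T]$ into $n=\max(1,\lfloor T/Q\rfloor)$ equal blocks with endpoints $t_i$. Their length is less than $2Q$, and is at least $Q$ if $n\ge2$. Put $M_i=\sup_{t_{i-1}\le t\le t_i}\|\bar\nu_{t_{i-1},t}\|$.

Cut each block into $2^p$ equal cells, where $p\ge0$ is the least integer for which the cells have length at most $z/(2F)$. Then $2^p\le16F\theta(z)$, so $p+2\le C\Lambda(z)$. An interval $[t_{i-1},t]$ is the union of at most one dyadic subinterval of the block from each generation $0,\dots,p$, and of an initial part of one cell. The maximum of $\|\bar\nu\|$ over one generation has second moment at most $vT/n$. With (8), this gives $E(M_i-z)_+^2\le(p+2)^2vT/n$. Hence
$$P(\max_iM_i>2z)\le(p+2)^2vT/z^2.$$

Let $E_i$ be the event that $i$ is the first index with $\|\bar\nu_{t_i}\|>4z$. Let $E_i'=\{\|\bar\nu_{t_{i+1},T}\|\le z\}$ for $i\le n-2$, and $E'_i=\Omega$ otherwise. Then $P(E_i')\ge1/2$. On $E_i\cap E'_i$, either $\|\bar\nu_T\|>z$ or $\max_lM_l>2z$. The $E_i$ are disjoint, so
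$$\tfrac12P\Big(\bigcup_iE_i\Big)\le\sum_iP(E_i\cap E_i')+(n-2)_+a(Q)\le\frac{vT}{z^2}+P(\max_iM_i>2z)+\frac T{z^2}.$$
This proves the bound at level $6z$, and (2) finishes the proof. ∎

Put $r_T=k_T/(Tf(x))$ and $I_j=I_{x,r_{T_j}}$. By Lemma 3.1, (2) and the Borel–Cantelli lemma, $\sup_{t\le T_{j+1}}\|\bar\nu_t\|_{I_j}=o(b_j)$ almost surely. For $T_j\le T\le T_{j+1}$, H₂ gives $r_{T_j}/2\le r_T\le r_{T_j}$. Therefore, uniformly in $r\in[r_T/4,r_T]$,
$$\Big|\frac{\nu_T(I_{x,r})}{2rT}-f(x)\Big|\le\Delta_x(r_T)+o\Big(\frac{b(T)}T\Big).$$
The right side tends to $0$, so $\nu_T(I_{x,r_T/4})\sim k_T/2$ and $\nu_T(I_{x,r_T})\sim2k_T$. Thus $\delta_{T,k_T}\in[r_T/4,r_T]$ eventually, and (4) concludes. ∎

### 3.2. Proof of Theorem 2.2

We perturb the density near $0$ by rare pulses. They are built on a truncated Hilbert kernel, as in the classical examples showing that the Rademacher–Menshov bound is sharp [10]. To preserve the Castellana–Leadbetter condition, a second pulse cancels the long-range autocorrelation of the first. It is obtained by a Wiener–Hopf type factorization.

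Write $\zeta\star\zeta(u)=\int\zeta(t)\zeta(t+u)\,dt$. Let $\kappa\le2$ be the triangular probability density on $[-1,0]$.

**Lemma 3.2.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $w\ge2$ and $R\ge1$. Put $L=1$ if $R=1$, and $L=3Rw$ otherwise. There are continuous functions $\zeta_1,\zeta_2$, supported in $[-L,L]$, such that:*

1. *$-1/4\le\zeta_i\le3w$, $\ 0\le\int\zeta_i\le2w$, and $\int|\zeta_i|\le2w(1+\varepsilon\ln R)$;*
2. *$\zeta_1\star\zeta_1+\zeta_2\star\zeta_2=2w^2\,\kappa\star\kappa$;*
3. *$\int_{-\infty}^0\zeta_1=w(1+\varepsilon\ln R)$.*

*Proof.* Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Let
$$h(t)=\frac{\chi(t/w)-\chi(t/(Rw))}{t}.$$
This function is odd, nonnegative for $t<0$, and supported in $w/2\le|t|\le Rw$. Moreover $\int_{-\infty}^0h=\ln R$, $|h|\le2/w$ and $|h\star h|\le\|h\|_2^2\le4/w$.

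Put $n(\xi)=\int_{|\xi|}^\infty\hat\chi$, where $\hat\chi(\xi)=\int\chi(t)e^{-i\xi t}dt$. Since $\int\chi(t)t^{-1}\sin(\xi t)\,dt=\operatorname{sgn}(\xi)(\pi-n(\xi))$, we have
$$|\hat h(\xi)|^2=\big(n(w\xi)-n(Rw\xi)\big)^2.$$
Both $n$ and $n'$ belong to $L^2$, so $n=\hat N$ for some $N\in L^1$. It follows that $\|h\star h\|_1\le4\|N\|_1^2$, whatever $w$ and $R$ are.

Choose $\varepsilon\le1/8$ with $4\varepsilon^2\|N\|_1^2\le1/8$. Consider the functions $q$ supported in $[0,2Rw]$ with $\|q\|_1\le1/4$ and $\|q\|_\infty\le1/(4w)$. They form a closed subset of $L^1$. The map
$$q\longmapsto-\mathbf 1_{(0,\infty)}\,(\varepsilon^2h\star h+q\star q)$$
preserves this set and is a contraction with constant $1/2$. Its fixed point satisfies $q(u)+q(-u)+q\star q(u)=-\varepsilon^2h\star h(u)$ almost everywhere, that is, $|1+\hat q|^2=1-\varepsilon^2|\hat h|^2$. As $\hat h$ is purely imaginary, $|1+\varepsilon\hat h|^2=1+\varepsilon^2|\hat h|^2$.

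Take $\zeta_1=w(\kappa+\varepsilon\,\kappa*h)$ and $\zeta_2=w(\kappa+\kappa*q)$. The last two identities give property 2, and the bounds on $h$ and $q$ give property 1. Property 3 holds because $h$ vanishes on $[-1,1]$. If $R=1$, then $h=q=0$. ∎

**Step 1: parameters.** By (2), we can choose $1\le M_j\uparrow\infty$ so slowly that $z_j=M_jb_j$ still satisfies $\sum T_j\Lambda(z_j)^2/z_j^2=\infty$. Note that $z_j\ge c\sqrt{T_j}$ and $z_{j+1}\ge\sqrt2z_j$ for large $j$. The terms with $z_j>j^2\sqrt{T_j}$ are $O(j^{-2})$. We discard these indices, as well as all $j$ below a large $j_0$. From now on $j$ runs over the remaining indices, for which $z_j=T_j^{1/2+o(1)}$.

Put $\theta_j=\theta(z_j)$, $\Lambda_j=\ln\theta_j$ and $w_j=z_j/\Lambda_j$. Let $R_j=\theta_j^{1/4}$ if $\theta_j\ge256$, and $R_j=1$ otherwise. Apply Lemma 3.2 with $(w_j,R_j)$, and call $L_j$ the resulting length. Then
$$w_j(1+\varepsilon\ln R_j)\asymp z_j,\qquad L_j\le3z_j^{5/4}\le T_j/4.$$
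For a small constant $\eta\le1/10$, set $p_j=\eta\min(w_j^{-2},T_j^{-1})$. Then $\sum T_jp_j=\infty$.

Let $\Pi_j$ be independent Poisson processes on $\mathbb R$ with intensities $p_j$, whose points carry independent uniform marks in $\{1,2\}$. Retain a point of $\Pi_j$ if no other point of $\Pi_j$ lies within distance $2L_j$ (Matérn thinning). Define
$$W_j(t)=\sum_{\tau\text{ retained}}\zeta_{\mathrm{mark}(\tau)}(t-\tau)-m_j,$$
where $m_j\in[0,2p_jw_j]$ makes $W_j$ centered. Retained pulses do not overlap, so $-1/2\le W_j\le3w_j$. The variable $W_j(t)$ depends only on $\Pi_j\cap[t-3L_j,t+3L_j]$.

In $\operatorname{Cov}(W_j(0),W_j(u))$, single points contribute at most $p_jw_j^2\,\kappa\star\kappa(u)$, by property 2. Pairs of distinct points and the mean contribute $O(p_j^2z_j^2)$, by property 1. Hence
$$|\operatorname{Cov}(W_j(0),W_j(u))|\le2\cdot\mathbf 1_{\{|u|\le1\}}+C\Lambda_j^4z_j^{-2}\,\mathbf 1_{\{|u|\le6L_j\}}.$$
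Since $\sum L_j\Lambda_j^4z_j^{-2}<\infty$, all these covariances are dominated by one bounded integrable function $\Psi(u)$.

**Step 2: the process.** Let $\mathcal B$ be a two-sided Brownian motion independent of $W=(W_j)$. Let $Y_t$ be the image of $\operatorname{dist}(\mathcal B_{t+1}-\mathcal B_t,\mathbb Z)$ under its own distribution function. Then $Y$ is stationary, continuous, $1$-dependent and uniform on $[0,1]$.

For $0<u<1$, given $\mathcal B_1-\mathcal B_0$, the variable $\mathcal B_{u+1}-\mathcal B_u$ is normal with variance at least $u$. A standard normal density reduced modulo $1$ is bounded below. So the density $c_u$ of $(Y_0,Y_u)$ satisfies $c_u\le Cu^{-1/2}$ for $u<1$, and $c_u=1$ for $u\ge1$.

Put $r_j=T_j^{\gamma-1}$, $A_j=\{r_{j+1}<|y|\le r_j\}$, $A=\{1/2<|y|\le1\}$ and $\psi_j=\mathbf 1_{A_j}-|A_j|\mathbf 1_A$. As $\gamma<1/2$, we have $\sum3w_j|A_j|\le1/2$ if $j_0$ is large. Thus
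$$\pi_t(y)=\tfrac12\Big(1+\sum_jW_j(t)\psi_j(y)\Big),\qquad y\in[-1,1],$$
is a probability density. It is bounded below by $1/4$, is continuous in $t$ for the $L^1$ norm, and has expectation $1/2$. Let $F_t$ be its distribution function, and set $X_t=F_t^{-1}(Y_t)$. This process is strictly stationary, continuous and uniform on $[-1,1]$.

Given $W$, the pair $(X_s,X_t)$ has density
$$\pi_s(y)\,\pi_t(y')\,c_{t-s}(F_s(y),F_t(y')).\tag{9}$$
Since $\sum_j\psi_j^2\le1$, we have $\sup_yE\pi_0(y)^2\le C$. Therefore $\|g_{0,u}\|_\infty\le Cu^{-1/2}$ for $u<1$. For $u\ge1$,
$$|g_{0,u}(y,y')|=\tfrac14\Big|\sum_j\operatorname{Cov}(W_j(0),W_j(u))\psi_j(y)\psi_j(y')\Big|\le\Psi(u).$$
The Castellana–Leadbetter condition follows.

**Step 3: mixing.** The coefficient of $W_j$ vanishes at lags greater than $6L_j$. At all lags it is at most $18p_jL_j$. Indeed, unless $\Pi_j$ meets $[-3L_j,3L_j]$, the past and the future of $W_j$ coincide with those built separately from $\Pi_j\cap(-\infty,0)$ and $\Pi_j\cap[0,\infty)$, which are independent.

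Strong mixing coefficients are subadditive over independent components [3, Theorem 5.1]. So for $u>6$,
$$\alpha(u)\le18\sum_{j:\,6L_j\ge u}p_jL_j.$$
Each $j$ in this sum has $\theta_j\ge256$, whence $u\le6L_j\le z_j\theta_j/2$. By (1), $z_ja(u)\ge z_ja(z_j\theta_j/2)>\theta_j/2$. Consequently $a(u)>0$, $z_j\ge1/a(u)$, and
$$p_jL_j\le3\eta\,\theta_j^{1/4}\Lambda_j/z_j\le C\eta\,(a(u)/z_j)^{1/2}.$$
Summing over the geometrically increasing $z_j\ge1/a(u)$ gives $\alpha(u)\le C\eta\,a(u)$. We fix $\eta$ so that $C\eta\le1$.

**Step 4: large errors.** Let $E_j$ be the event that $\Pi_j\cap[-L_j,2T_j]$ consists of a single point $\tau$, which has mark $1$ and lies in $[T_j,5T_j/4]$. These events are independent and $P(E_j)\ge cT_jp_j$. Almost surely, infinitely many of them occur.

On $E_j$, put $t_j=\lceil\tau\rceil\in[T_j,5T_j/4]$. We have $W_j(t)=\zeta_1(t-\tau)-m_j$ on $[0,t_j]$, and $m_jt_j\le w_j/4$. By Lemma 3.2, for some $c_0>0$,
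$$\int_0^{t_j}W_j\ge80c_0z_j,\qquad\int_0^{t_j}W_j^2\le Cw_j^2.$$
Put
$$\varepsilon_j=c_0z_j/T_j,\qquad\rho=t_j^{\gamma-1}/(1+\varepsilon_j),\qquad I=[-\rho,\rho],\qquad Z=\frac{\nu_{t_j}(I)}{2\rho}-\frac{t_j}2.$$
For large $j$ we have $3r_j/4\le\rho\le r_j$, while $r_{j+1}\le r_j/\sqrt2$. Hence the numbers $\lambda_i=|A_i\cap I|/|I|$ vanish for $i<j$, have sum at most $1$, and satisfy $\lambda_j\ge1/20$. By (9) and the bounds on $c_u$,
$$E(Z\mid W)=\frac12\sum_{i\ge j}\lambda_i\int_0^{t_j}W_i,\qquad\operatorname{Var}(Z\mid W)\le C\int_0^{t_j}\Big(1+\sum_{i\ge j}\lambda_iW_i\Big)^2dt.$$

Let $\mathcal G_j=\sigma(\Pi_i,i\le j)$. The processes $W_i$, $i>j$, are centered and independent of $\mathcal G_j$, and their covariances are dominated by $\Psi$. So on $E_j$,
$$E(Z\mid\mathcal G_j)\ge2c_0z_j,\qquad\operatorname{Var}(Z\mid\mathcal G_j)\le C(T_j+w_j^2)\le Cz_j^2.$$
Cantelli's inequality gives $P(Z>c_0z_j\mid\mathcal G_j)\ge c_1>0$ on $E_j$.

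If $Z>c_0z_j$, then $\nu_{t_j}(I)\ge\rho t_j(1+\varepsilon_j)=t_j^\gamma$. The radius of the estimator is then at most $\rho$, so $f_{t_j}(0)\ge(1+\varepsilon_j)/2$. As $b(t_j)\le2b_j$, we obtain
$$t_j\big(f_{t_j}(0)-\tfrac12\big)/b(t_j)\ge c_0M_j/4.$$
Apply this at the first $j\ge m$ for which $E_j$ occurs, which is a finite stopping time for $(\mathcal G_j)$. For every large $m$,
$$P\Big(\sup_{n\ge T_m}n\big(f_n(0)-\tfrac12\big)/b(n)\ge c_0M_m/4\Big)\ge c_1.$$
With probability at least $c_1$, infinitely many of these events occur. This proves the theorem. ∎

### 3.3. Proof of Theorem 2.3

We start with a Bernstein type inequality, close to those of Rio [16].

**Lemma 3.3.** *Let $B_1,\dots,B_n$ take values in $[0,\beta]$ and have variances at most $V$. Put $\mathcal F_i=\sigma(B_1,\dots,B_i)$, and suppose that the strong mixing coefficient between $\mathcal F_{i-2}$ and $\sigma(B_i)$ is at most $\alpha_0$. For every $s>0$,*
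$$\max_{k\le n}\Big|\sum_{i\le k}(B_i-EB_i)\Big|\le\frac{nV}\beta+2s\beta+R,\qquad\text{where }R\ge0,\quad ER\le12\beta(e^{-s}+n\alpha_0).$$

*Proof.* Fix a sign and put $Z_i=\pm(B_i-EB_i)/\beta$. Then $Ee^{Z_i}\le1+V/\beta^2$. The variable $\epsilon_i=|E(e^{Z_i}\mid\mathcal F_{i-2})-Ee^{Z_i}|$ has mean at most $2e\alpha_0$, by the covariance inequality for bounded variables. Thus $\ln E(e^{Z_i}\mid\mathcal F_{i-2})\le V/\beta^2+\epsilon_i$.

Along the indices of one parity, the products of $e^{Z_i}/E(e^{Z_i}\mid\mathcal F_{i-2})$ form a positive martingale of mean $1$. By Doob's inequality, its maximum $M^*$ satisfies $E(\ln M^*-s)_+\le e^{-s}$. The partial sums of the $Z_i$ of that parity are at most $s+(\ln M^*-s)_++\sum(V/\beta^2+\epsilon_i)$. Add the two parities, and collect the remainders for both signs. ∎

**Proposition 3.4.** *Let $(\xi_i)$ be strictly stationary and nonnegative, with $E\xi_1\le1$ and $\operatorname{Var}(\xi_1+\dots+\xi_n)\le vn$ for all $n$. Suppose that the strong mixing coefficient between $(\xi_i)_{i\le k}$ and $(\xi_i)_{i>k+d}$ is at most $\alpha(d)$, where $\alpha\le1$ is nonincreasing and integrable. Let $S_n$ and $S_n^M$ be the centered partial sums of $\xi_i$ and of $\xi_i\wedge M$. Then:*

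*(a) $E\sup_n|S_n|/\varphi(n)\le K(v,\alpha)<\infty$;*

*(b) $\lim_{M\to\infty}\limsup_n|S_n-S_n^M|/\varphi(n)=0$ almost surely, $M$ running over the integers;*

*(c) $n^{-1}\operatorname{Var}S_n$ has a limit $\sigma^2$, and $\limsup_n\pm S_n/\varphi(n)=\sigma$ almost surely.*

Without positivity, a linear variance and fast mixing do not even imply the central limit theorem [9]. The proof uses the Whitney and Calderón–Zygmund decompositions.

*Proof.* Here $d$ runs over $1,2,4,\dots$, so that $\sum_dd\,\alpha(d)<\infty$. Dyadic intervals are the sets $\{ld+1,\dots,(l+1)d\}$. For such an interval $I$ of length $d$, put
$$A(I)=\sum_{i\in I}\xi_i,\qquad D(I)=(A(I)-2d)_+,\qquad H_d=E(A(I)-48d)_+.$$
Call two dyadic intervals of length $d$ *partners* if they are neither equal nor adjacent, but their parents are equal or adjacent. Each interval has at most three partners, and the gap between partners is $d$ or $2d$. Each pair $(i,i')$ with $|i-i'|\ge2$ lies in $I\times I'$ for exactly one ordered pair of partners. Let $e_d$ be the sum of the two values of $E\,D(I)D(I')$ corresponding to the two gaps.

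**Step 1: $\sum_dH_d$ and $\sum_de_d/d$ are bounded in terms of $v$ and $\alpha$.** For a dyadic interval $P$, let
$$\mathcal E(P)=\sum_{i,i'\in P,\ |i-i'|\le1}\xi_i\xi_{i'}+\sum_{\text{partners }I,I'\subset P}D(I)D(I').$$
Partners in $P$ have length $d\le|P|/4$ and satisfy $A(I)A(I')\le D(I)D(I')+2d(A(I)+A(I'))$. Summing gives
$$A(P)^2\le\mathcal E(P)+6|P|A(P).$$
Call $P$ *heavy* if $A(P)>48|P|$. In that case $A(P)^2\le2\mathcal E(P)$, and the sum over the dyadic $I\subset P$ satisfies
$$\sum_{I\subset P}|I|A(I)\le2|P|A(P)\le A(P)^2/24\le\mathcal E(P)/12.$$

Let $N$ be a power of $2$ and $\mathcal E=\mathcal E(\{1,\dots,N\})$. Every heavy interval in $\{1,\dots,N\}$ lies in a maximal one, and the maximal ones are disjoint. Hence
$$N\sum_{d\le N}H_d=E\sum_{I\subset\{1,\dots,N\}}|I|\,(A(I)-48|I|)_+\le E\mathcal E/12.\tag{10}$$

We now bound $E\mathcal E$. For partners of length $d$, write $A,A',D,D'$ for the corresponding variables, and use Hoeffding's formula
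$$\operatorname{Cov}(A,A')=\int_0^\infty\!\!\int_0^\infty\big[P(A>s,A'>t)-P(A>s)P(A'>t)\big]\,ds\,dt.$$
We split the domain into three parts.

- The region $(2d,\infty)^2$ contributes $EDD'-(ED)^2$, and $ED\le\operatorname{Var}A/(4d)\le v/4$.
- On the rest of $[0,48d]^2$, the integrand is at least $-\alpha(d)$.
- Elsewhere one coordinate exceeds $48d$. Dropping $P(A>s,A'>t)$ bounds this part below by $-2H_d\,EA\ge-2dH_d$.

Therefore
$$\operatorname{Cov}(A,A')\ge EDD'-v^2/16-(48d)^2\alpha(d)-2dH_d.$$
There are at most $3N/d$ ordered pairs of partners of length $d$ in $\{1,\dots,N\}$. Expanding $\operatorname{Var}S_N\le vN$ gives
$$E\mathcal E\le K_0N+6N\sum_{d\le N}H_d,\qquad K_0=v+3+\frac{3v^2}8+3\cdot48^2\sum_dd\,\alpha(d).$$
By (10), the last term of the bound is at most $E\mathcal E/2$. So $E\mathcal E\le2K_0N$, and $\sum_dH_d\le K_0/6$. For $d\le N/4$, each of the two gaps occurs at least $N/(4d)$ times. Thus $\sum_de_d/d\le8K_0$.

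**Step 2: the variance of the tail.** Let $\eta_i=(\xi_i-M)_+\le\xi_i$. For partners of length $d$, consider the sums of the $\eta_i$ over $I\cap[1,n]$ and over $I'\cap[1,n]$. Split each into its minimum with $48d$ and its excess. Their covariance is then at most
$$(48d)^2\alpha(d)+96dH_d+e_d=:d\,\omega_d,$$
and $\sum_d\omega_d<\infty$ by Step 1. It is also at most $d^2E\eta_1^2$. At most $6n/d$ pairs of length $d$ contribute. Hence, for all $n$,
$$n^{-1}\operatorname{Var}(S_n-S_n^M)\le v_M:=3E\eta_1^2+6\sum_d\min(\omega_d,\,dE\eta_1^2).\tag{11}$$
By dominated convergence, $v_M\to0$.

**Step 3: the maxima.** Let $(S',v')$ be either $(S,v)$ or $(S-S^M,v_M)$, and fix $\lambda\in(0,1]$. For $j\ge3$, put $u_j=\sqrt{T_j\ln j}$ and $q_j=\sqrt{T_j/\ln j}$. When $\lambda q_j\ge1$, choose a power of two $d=d_j\in(\lambda q_j/2,\lambda q_j]$. Each value of $d$ is used a bounded number of times.

Cut $\{1,\dots,T_j\}$ into blocks of length $d$, and truncate the uncentered block sums at $48d$. Apply Lemma 3.3 to the truncated sums, with $\beta=48d$, $V=v'd$ and $s=2\ln j$. The absolute values of the centered excesses have total expectation at most $2T_jH_d/d$. By positivity, $S'_{ld}-d\le S'_n\le S'_{(l+1)d}+d$ for $ld\le n\le(l+1)d$. We obtain
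$$\max_{n\le T_j}\frac{|S_n'|}{u_j}\le C\Big(\frac{v'}\lambda+\lambda\Big)+R_j,\qquad ER_j\le C\Big(j^{-2}+\frac{d_j\alpha(d_j)+H_{d_j}}\lambda\Big),$$
with $C$ absolute and $R_j\ge0$. By Step 1, $\sum_jER_j$ is bounded in terms of $v,\alpha,\lambda$. Also $\varphi(n)\asymp u_j$ for $T_{j-1}<n\le T_j$.

Taking $S'=S$ and $\lambda=1$ proves (a). Taking $S'=S-S^M$, and letting $M\to\infty$ and then $\lambda\to0$, proves (b).

Rio's theorem [16] applies to any bounded, strictly stationary sequence with summable strong mixing coefficients. It states that the normalized variance tends to the sum of the covariances, and that the LIL holds with the square root of this sum as constant. Thus (c) holds for $S^M$, with some constant $\sigma_M$. By (11), $(n^{-1}\operatorname{Var}S_n)^{1/2}$ converges to $\sigma=\lim_M\sigma_M$. Then (b) gives (c). ∎

We return to the process. Use the version
$$\xi_i(y)=\liminf_{m\to\infty}\frac m2\,\nu_{i-1,i}(I_{y,1/m})$$
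of the local time on $[i-1,i]$, and put $S_n(y)=\sum_{i\le n}(\xi_i(y)-f(y))$. Almost surely, $S_n(\cdot)=\ell_n-nf$ is a density of $\bar\nu_n$ on $U$. By Fubini's theorem, Fatou's lemma and (3), we have $E\xi_1(y)=f(y)$ and $ES_n(y)^2\le vn$ for $y$ in a subset $U_0\subset U$ of full measure. Proposition 3.4 applies to $(\xi_i(y)/F)_i$ for each $y\in U_0$. It gives the existence of $\sigma(y)$ and the LIL for $S_n(y)$.

The map $y\mapsto\xi_1(y)$ belongs to $L^2(U;L^2(\Omega))$. After removing a null set from $U_0$, we can choose a countable set $\mathcal Y\subset U_0$ whose image is dense in the image of $U_0$. Let $S_n^M(y)$ be the centered sums of $\xi_i(y)\wedge M$. For each $x\in U_0$, almost surely,
$$\inf_{y'\in\mathcal Y,\ M\in\mathbb N}\ \limsup_n|S_n(x)-S_n^M(y')|/\varphi(n)=0.\tag{12}$$
Indeed, (b) controls $S_n(x)-S_n^M(x)$. By Rio's theorem, the LIL constant of $S_n^M(x)-S_n^M(y')$ has square at most
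$$\sum_{i\in\mathbb Z}\min\big(\|\xi_1(x)-\xi_1(y')\|_2^2,\ 4M^2\alpha((|i|-1)_+)\big)+3\|\xi_1(x)-\xi_1(y')\|_2^2.$$
For fixed $M$, this is arbitrarily small for a suitable $y'$.

For $y'\in\mathcal Y$ and integers $M,m$, define
$$N(y)=\sup_{n\ge m}|S_n(y)-S_n^M(y')|/\varphi(n).$$
By (a), these countably many functions are almost surely integrable on $U$. By Fubini's theorem, almost every $x$ is almost surely a Lebesgue point of all of them and satisfies (12). Fix such an $x$ with $f(x)>0$, which we may also take to be a Lebesgue point of $f$. For $n\ge m$,
$$\frac1{\varphi(n)}\Big|\frac{\bar\nu_n(I_{x,r})}{2r}-S_n(x)\Big|\le\frac1{2r}\int_{I_{x,r}}N(y)\,dy+N(x).$$
The right side tends to $2N(x)$ as $r\to0$. By (12), a suitable choice of $y',M,m$ makes $N(x)$ arbitrarily small. So the left side tends to $0$ as $n\to\infty$ and $r\to0$ jointly.

Now let $n=\lfloor T\rfloor$ and $r_T=k_T/(Tf(x))$. We have $\nu_n\le\nu_T\le\nu_{n+1}$. Also $\xi_{n+1}(x)=o(\sqrt n)$ almost surely, since $E\xi_1(x)^2<\infty$. Therefore, uniformly in $0<r\le r_T$,
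$$\frac{\nu_T(I_{x,r})}{2rT}=\frac{\mu(I_{x,r})}{2r}+\frac{S_n(x)}n+o\Big(\frac{\varphi(T)}T\Big).$$
In particular $\nu_T(I_{x,r_T})\sim2k_T$. So eventually $0<\delta_{T,k}\le r_T$ for all $k\le k_T$, and (4) gives (6). The exceptional event does not depend on $k_T$.

If $f$ is differentiable at $x$ and $k_T=O(\varphi(T))$, then $\Delta_x(r_T)=o(\varphi(T)/T)$. The LIL for $S_n(x)$ then gives (7). ∎

### 3.4. Proof of Theorem 2.4

Write $h=h_j$ and $d=1/h$. Let $I=I_{x,r}$ for a deterministic $r=r_j\in[h/(4f(x)),h/f(x)]$. The mixing assumption implies $\alpha(u)\le Cu^{-2}$. Hence, for large $j$,
$$\operatorname{Var}\nu_{s,s+d}(I)\le\mu(I)\,|\Gamma\cap[0,d]^2|+Cd\int_0^\infty\min(h^2,u^{-2})\,du\le Cdh=C.$$
Apply Lemma 3.3 to the occupation times of $I$ over consecutive blocks of length $d$, with $\beta=d$ and $s=2\ln j$. Since $d\ln j=T_jh^2$, we get
$$\sup_{t\le T_{j+1}}|\bar\nu_t(I)|\le T_jh^2(C+R_j),\qquad ER_j\le C\big(j^{-2}+d^2\alpha(d)\big).$$
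The series $\sum ER_j$ converges because $d$ grows geometrically and $\int u\alpha(u)\,du<\infty$. So $R_j\to0$ almost surely. The constant $C$ does not depend on the choice of $(r_j)$.

Take $r^\pm=h(1\pm Kh)/(2f(x))$. Then $\mu(I_{x,r^\pm})=h\pm Kh^2+O(h^2)$, where the implied constant does not depend on $K$ once $j$ is large. For $K$ large enough, almost surely for all large $j$ and all $T\in[T_j,T_{j+1})$,
$$\nu_T(I_{x,r^-})<Th<\nu_T(I_{x,r^+}).$$
Thus $r^-\le\delta_{T,k_T}\le r^+$, and $f_T(x)=f(x)+O(h_j)$. ∎
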